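# An Efficient Adaptive Estimator of Location for Rough Symmetric Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beran's (1978) minimum Hellinger distance estimator of a center of symmetry is efficient when the Fisher information is finite. We insert an estimated Wiener filter into a version of its estimating equation. The new estimator is still efficient at every symmetric density with finite information. It also attains the exact minimax constant when the Hellinger distance between the density and its translate by $t$ is regularly varying with index $\alpha\in(1/4,1]$, provided the support is a bounded interval on which the log-density is integrable. The minimax statement concerns pointwise asymptotic risks over neighborhoods of densities of nearly equal roughness. The rate is $n^{-3/(2+4\alpha)}$ up to a slowly varying factor, and neither $\alpha$ nor the support need be known. At these densities, Hellinger perturbations of size $\varepsilon n^{-1/2}$ multiply the risk bound by at most $1+4\varepsilon^2$. For $\alpha<1/4$, in a subclass of bounded densities of known roughness, the optimal exponent becomes $2/(1+4\alpha)$.

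## 1. Introduction

Let $X_1,\dots,X_n$ be independent, with an unknown common density $f$ that is symmetric about a point $\theta$. Write $s=f^{1/2}$, $\Delta_ts=s(\cdot+t)-s$ and $H(t)=\|\Delta_ts\|$, the norm being that of $L_2$. The Fisher information is $I(f)=\lim_{t\to0}4H^2(t)/t^2$. We ask two things of an estimator of $\theta$.

(1) It should attain the best asymptotic risk available without knowledge of $f$, even when $I(f)=\infty$.

(2) Its risk should remain under control when $f$ is slightly deformed, with or without loss of symmetry.

For finite information the answer is classical. Stein (1956) suggested that ignorance of $f$ costs nothing, and Stone (1975) and Beran (1978) are among those who attained the variance $1/(nI(f))$; see also Bickel (1982). Beran (1978) and Lo (1985) established forms of (2). Klaassen (1981) showed that the convergence is not uniform in $f$, and Mammen and Park (1997) studied second order terms.

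Less is known when $I(f)=\infty$. Stone's estimator then has error $o_p(n^{-1/2})$. Gupta, Lee and Price (2023) attain the information of $f$ after Gaussian smoothing at a radius of order at least $n^{-1/13}$. Kao, Xu and Zhang (2024) exploit the edges of the support. Compton and Valiant (2025) nearly attain the rate for a known shape over symmetric log-concave mixtures, and show that this cannot be done uniformly over symmetric unimodal densities. Wang and Gao (2026) attain that rate up to constants under log-concavity or a monotone hazard rate. These results do not give the optimal rate, or its constant, for densities that may be rough throughout their support.

This paper gives both. Suppose that $f$ is supported by an interval of length $L$, that $\log f$ is integrable there, and that $H$ is regularly varying at zero with index $\alpha$. Let $t_n$ be the least positive root of the first equation below, and define $J_n$ by the second:

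$$4n\,t_nH^2(t_n)=L,\qquad J_n=C(\alpha)\frac{L}{t_n^3}=C(\alpha)\,n\,\frac{4H^2(t_n)}{t_n^2}.\tag{1.1}$$

Here $C(1)=1$ and

$$C(\alpha)=\frac{\{2\Gamma(1+2\alpha)\sin\pi\alpha\}^{3/(1+2\alpha)}}{2(1+2\alpha)\sin\{2\pi(1-\alpha)/(1+2\alpha)\}},\qquad \tfrac14<\alpha<1.\tag{1.2}$$

Theorems 1 and 2 show that, for $\alpha>1/4$, $J_n$ takes the place of $nI(f)$. A single estimator has asymptotic risk at most $1/J_n$ at all these densities, and no estimator improves the constant throughout a neighborhood of any of them. Since $J_n\sim nI(f)$ when $I(f)<\infty$, and no support condition is needed in that case, Theorem 1 extends Theorem 3 of Beran (1978). Theorem 3 below establishes (2). Theorem 4 shows that the rate changes form at $\alpha=1/4$.

For example, $H^2(t)\sim ct$ gives $J_n\sim(32c^3/L)^{1/2}n^{3/2}$. If instead $4H^2(t)/t^2\sim c\log^\beta(1/t)$, then $J_n\sim cn(\frac13\log n)^\beta$. The usual information bound for a known shape is $cn(\frac12\log n)^\beta$, so exactly the fraction $(2/3)^\beta$ of it can be guaranteed.

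Several ideas are borrowed. Comparing a root density estimate with its reflection is Beran's, and symmetrizing the estimate so as to obtain a sum of random signs follows Stone. The filter is that of time delay estimation for Gaussian signals (Hannan and Thomson (1973), Knapp and Carter (1976)); Koike (2017) treats delays between noisy Brownian paths. The closest work is Dalalyan, Golubev and Tsybakov (2006). They use linear filters and Gaussian priors to find the second order risk for the shift of a smooth signal in white noise. Blockwise estimation of filters goes back to Efromovich and Pinsker (1984) and was applied to that problem by Dalalyan (2007). In our setting the filter determines the leading term.

The risk bounds are pointwise in $f$, and optimality refers to a neighborhood. Particular densities, such as the uniform, admit faster estimators. We do not treat fixed asymmetric densities or determine the optimal rate at $\alpha=1/4$.

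## 2. The estimator and its starting value

The density will satisfy one of two assumptions.

**A1.** $f$ is symmetric about $\theta$ and absolutely continuous, with $I(f)<\infty$.

**A2.** $f$ is symmetric about $\theta$ and vanishes outside an interval of length $L$, on which $\log f$ is integrable. The function $H$ is regularly varying at zero with index $\alpha\in(0,1]$.

Under A1 we use (1.1) with $\alpha=L=1$.

Let $\lambda=\lceil\log\log n\rceil$ and $k_b(x)=(2b)^{-1}e^{-|x|/b}$. For large $n$ the estimator is built in five steps.

*(a) Scale.* Set aside $n_0=\lceil n/\lambda\rceil$ observations as a pilot sample. Let $\tilde s_\tau$ be the square root of their density estimate with kernel $k_{\tau/\lambda}$. Choose the largest $\tau\le n^{-1/4}$ of the form $2^{-j}$ for which

$$\|\Delta_\tau\tilde s_\tau\|^2\le\lambda^4/(n\tau).\tag{2.1}$$

Put $b=\tau/\lambda^5$, $\nu=(nb)^{-1/2}$ and $\kappa=\nu(\log n)^{1/4}$.

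*(b) Starting value.* Let $\hat f$ be the estimate with kernel $k_b$ from the remaining observations, and set

$$\hat s=(\hat f+\kappa^2)^{1/2},\qquad s_t^\pm(x)=\tfrac12\{\hat s(t+x)\pm\hat s(t-x)\}.$$

Let $\tilde\theta$ be the least minimizer of $\|s_t^-\|$. This is Beran's criterion applied to $\hat s-\kappa$, and a minimizer exists by his Lemma 1.

*(c) Filter.* For $0\le j<\lambda^5$, let $\Pi_j$ be the projection on the frequencies $j/\tau\le|\xi|<(j+1)/\tau$. With $\varrho=b/(n\tau^4)$, define

$$\hat A_j(t)=\|\Pi_j(s_t^+)'\|^2,\quad \hat N_j(t)=\|\Pi_j(s_t^-)'\|^2,\quad 
\hat w_j=\frac{(\hat A_j(\tilde\theta)-\hat N_j(\tilde\theta))_+}{\hat A_j(\tilde\theta)+\varrho},$$

and $\hat W=\sum_j\hat w_j\Pi_j$. The odd part thus measures the noise in the even part.

*(d) Equation.* Put

$$G_t=\{(s_t^+)^2+(s_t^-)^2\}^{1/2},\qquad O_t=s_t^+s_t^-/G_t,\qquad S(t)=\langle\hat WG_t',O_t\rangle.\tag{2.2}$$

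Let $\theta_n^*$ be the zero of $S$ nearest to $\tilde\theta$. Take the left one in a tie, and $\tilde\theta$ if there is no zero. For comparison, $\tilde\theta$ solves $\langle(s_t^+)',s_t^-\rangle=0$.

*(e) Long tails.* If some interval of length $\lambda$ contains all but at most $n_0n^{-3/4}$ of the pilot observations, put $\hat\theta_n=\theta_n^*$. Otherwise let $\hat\theta_n$ be the estimator of Beran (1978), tuned in any way permitted by his Theorem 3.

**Conventions.** In the proofs $\theta=0$. We write $n$ also for the size of the main sample, which changes bounds by factors $1+o(1)$. To prepare for Section 4, Lemmas 1–6 allow the observations to have a density $p=p_n$ with

$$\|p^{1/2}-s\|\le\varepsilon n^{-1/2},\tag{2.3}$$

where $\varepsilon\ge0$ is fixed. These lemmas assume A1 or A2, and are read along any sequence of $n$ for which

$$\int_{|x|>\lambda}f\le2n^{-3/4}.\tag{2.4}$$

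Under A2, (2.4) holds eventually and $P(\hat\theta_n=\theta_n^*)\to1$. Along a sequence where (2.4) fails, step (e) selects Beran's estimator with probability tending to one. Indeed, with such probability a qualifying interval would have to contain $0$, while too many pilot observations lie outside $[-\lambda,\lambda]$.

Constants $c,C$ may depend on $f$ and $\varepsilon$. We write $Y_n=o_*(a_n)$ if $Y_n/a_n=O_p((\log n)^{-c})$ for some $c>0$. This notation absorbs all powers of $\lambda$.

Potter's bounds and the subadditivity of $H$ give

$$c(y/t)^{\alpha/2}\le H(y)/H(t)\le Cy/t,\qquad 0<t\le y\le1,\tag{2.5}$$

and $H$ is bounded away from $0$ and $\infty$ on $[1,\infty)$. Consequently, for small $b$,

$$\|(k_b*f)^{1/2}-s\|\le CH(b),\qquad b\,\|((k_b*p)^{1/2})'\|\le C\{H(b)+n^{-1/2}\}.\tag{2.6}$$

The first bound follows from Minkowski's inequality. For the second, write $(k_b*p)'(x)=\frac12\int k_b'(y)\{p(x-y)-p(x+y)\}dy$. Cauchy–Schwarz then bounds the square of the left side by $\frac14\int k_b(y)\|\Delta_{2y}p^{1/2}\|^2dy$.

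**Lemma 1.** *Let $\tau_0$ solve $n\tau_0H^2(\tau_0)=\lambda^4$. Then $P(\tau_0/C\le\tau\le C\tau_0)\to1$.*

*Proof.* Fix a candidate $\tau$ and let $\beta=\tau/\lambda$. Pointwise, $E\{\tilde s_\tau-(k_\beta*p)^{1/2}\}^2$ is at most $(n_0\beta)^{-1}$ and also at most $2k_\beta*p$. Use the first bound on $[-2\lambda,2\lambda]$ and the second elsewhere. By (2.3)–(2.6), uniformly in $\tau\le n^{-1/4}$,

$$\big|\|\Delta_\tau\tilde s_\tau\|-H(\tau)\big|\le o(H(\tau))+Y_\tau,\qquad EY_\tau^2\le C\lambda^3/(n\tau).$$

For $\tau\ge\tau_0$ we have $n\tau H^2(\tau)\ge c\lambda^4\tau/\tau_0$. Hence a candidate $\tau\ge C\tau_0$ satisfies (2.1) with probability $O(\tau_0/(\lambda\tau))$, and these probabilities sum to $O(1/\lambda)$. A candidate comparable to $\tau_0$, but smaller by a large enough constant factor, satisfies (2.1) with probability $1-O(1/\lambda)$. It is eligible because $\tau_0=o(n^{-1/4})$. ∎

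By conditioning on the pilot sample, we may now treat $\tau\asymp\tau_0$ as deterministic. From (2.5),

$$\tau/t_n\to\infty,\qquad b/t_n\to0,\qquad cH(t_n)\le\nu\le C\lambda^3H(t_n).\tag{2.7}$$

Each of $t_n,b,\nu,\kappa$ is bounded by a negative power of $n$. Put $u=(k_b*f+\kappa^2)^{1/2}$. This function is even, and $b\|u'\|\le C\nu$ by (2.6).

**Lemma 2.** *Under A2, $\|\Delta_y(u-s)\|=o(H(t_n)+H(y))$ uniformly in $y$. Under A1, $\|u-\kappa-s\|\to0$. In both cases*

$$\|\Delta_yu\|\ge cH(y)\quad(|y|\ge t_n),\qquad \|\Delta_yu\|\ge cH(t_n)|y|/t_n\quad(|y|\le t_n).\tag{2.8}$$

*Proof.* Let $u_0=(f+\kappa^2)^{1/2}$. Then $\|u-u_0\|\le CH(b)=o(H(t_n))$.

Under A2, $u_0-s$ equals $\kappa$ off the support and is at most $\min(\kappa,\kappa^2/s)$ on it. The part of the support where $f<\kappa$ has measure $O(1/\log n)$. The squared norm of $u_0-s$ over the support is therefore $O(\kappa^2/\log n)=o(H^2(t_n))$, and

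$$\|\Delta_y(u-s)\|\le o(H(t_n))+\kappa\{2\min(|y|,L)\}^{1/2}.$$

Since $\kappa\le H(t_n)\log n$ eventually, the last term is $o(H(t_n))$ for $|y|\le t_n^{1/2}$ and $o(H(y))$ for larger $|y|$.

Under A1, $|u_0-\kappa-s|\le\min(\kappa,s)$ gives the stated convergence. Thus $\|\Delta_yu\|=H(y)+o(1)$ uniformly. Plancherel's identity, restricted to a fixed large frequency interval, also gives $\|\Delta_yu\|\ge c|y|$ for small $|y|$.

The first inequality in (2.8) follows in each case. The second follows from the first by subadditivity. ∎

Next define

$$p_b=k_b*p,\quad m=(p_b+\kappa^2)^{1/2},\quad e=\frac{\hat f-p_b}{2m},\quad \zeta=\frac{p_b}{m^2},\quad L_n=\int\zeta,$$

and let $R_t\phi(x)=\phi(2t-x)$.

**Lemma 3.**

(i) *$L_n\le C\lambda$, and $L_n\le L+o(1)$ under A2.*

(ii) *$\|\hat s-u-e\|=o_*(\nu)$. Each of $\|e\|$, $\|e\|_4$ and $b\|\hat s'\|$ is $O_p(\lambda^{1/2}\nu)$.*

(iii) *$E|\int e\phi|^2\le(4n)^{-1}\int|\phi|^2\zeta$ for bounded or square integrable $\phi$.*

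(iv) *$\operatorname{Var}\langle e,Ae\rangle\le C\lambda b\nu^4$ for every operator $A$ of norm at most one.*

(v) *$|E\langle e,AR_te\rangle|\le C(\lambda b)^{1/2}\nu^2$ if $A$ is the identity, or a Fourier multiplier bounded by one and vanishing for $|\xi|>1/b$.*

*Proof.* (i) For any interval $D$, $L_n\le|D|+\kappa^{-2}\int_{D^c}p_b$. Take $D=[-2\lambda,2\lambda]$ and use $\kappa^2\ge n^{-3/4}$. Under A2, take the support enlarged by $b\log n$ at each end, so that $\int_{D^c}p_b=O(1/n)$.

(ii) The moment formulas for independent sums give $Ee^2\le C\nu^2\zeta$ and $Ee^4\le C\nu^4\zeta$. Also $|\hat s-m|\le2|e|$ and $\hat s-m-e=-(\hat s-m)^2/(2m)$. Hence $E\|\hat s-m-e\|^2\le C\lambda\nu^4/\kappa^2$. Since $\|m-u\|\le\varepsilon b^{1/2}\nu$, all assertions but the last follow.

Where $\hat s\ge m/2$, we have $|\hat s'|\le|\hat f'-p_b'|/m+2|m'|$. Here (2.6) and $\operatorname{Var}\hat f'\le p_b/(nb^3)$ apply. Elsewhere, $b|\hat s'|\le\hat s\le|\hat s-m|$.

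(iii) Apply Jensen's inequality to $k_b*(\phi/2m)$.

(iv) Write $e=n^{-1}\sum Y_i$ with independent centered $Y_i$. Then $\|Y_i\|^2\le Cn$ and $E\|Y_i\|^2\le C\lambda/b$. By (iii), the covariance operator of $Y_i$ has norm at most $1/4$. The diagonal and off-diagonal parts of the quadratic form each have variance at most $Cn^{-2}E\|Y_1\|^2$.

(v) The covariance kernel of $e$ is the sum of a rank one kernel of norm at most $1/(4n)$ and

$$\frac{\int k_b(x-z)k_b(y-z)p(z)\,dz}{4n\,m(x)m(y)}\le C\nu^2\exp\Big(-\frac{|x-y|}{2b}\Big)\zeta(x)^{1/2},$$

where Cauchy–Schwarz was used. Integration along $y=2t-x$ settles the case of the identity. A multiplier of the stated kind is convolution with a function of norm at most $b^{-1/2}$. For it, apply Cauchy–Schwarz in $x$ with $x-y$ fixed, and then integrate over $x-y$. ∎

**Lemma 4.** $\tilde\theta=o_*(b)$.

*Proof.* By minimality, $\|\Delta_{2\tilde\theta}u\|\le4\|\hat s-u\|=O_p(\lambda^{1/2}\nu)$. Hence (2.5), (2.7) and (2.8) give $P(|\tilde\theta|\le\lambda^Cb)\to1$. Uniformly for $|t|\le\lambda^Cb$,

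$$4\|s_t^-\|^2=\|\Delta_{2t}u\|^2+2\|e\|^2+o_*(\nu^2).\tag{2.9}$$

To see this, substitute Lemma 3(ii) into $\|\hat s-R_t\hat s\|^2$. By Lemma 3(iii)–(v), the terms $\langle u-R_tu,e\rangle$ and $\langle e,R_te\rangle$ have second moments at most $\lambda^Cb\nu^4$. Chebyshev's inequality therefore proves (2.9) on a grid of mesh $b/\log n$. The bounds on $\|\hat s'\|$ and $\|u'\|$ extend it between grid points.

Comparison of $t=\tilde\theta$ with $t=0$ now gives $\|\Delta_{2\tilde\theta}u\|=o_*(\nu)$. Apply (2.8) once more. ∎

## 3. Asymptotic efficiency

For an estimator sequence $T=(T_n)$ and a density $g$ with center $\theta(g)$, put

$$\mathcal R(T,g)=\lim_{K\to\infty}\limsup_{n\to\infty}E_g\min\{K,\ J_n(g)(T_n-\theta(g))^2\}.$$

**Theorem 1.** (i) *Under A1,*

$$n^{1/2}(\hat\theta_n-\theta)=-n^{-1/2}I(f)^{-1}\sum_{i=1}^n(f'/f)(X_i)+o_p(1).\tag{3.1}$$

(ii) *Under A2 with $\alpha>1/4$, $\mathcal R(\hat\theta,f)\le1$. Moreover, with $\Phi$ the standard normal distribution function,*

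$$\limsup_nP\{J_n^{1/2}|\hat\theta_n-\theta|>z\}\le2\{1-\Phi(z)\},\qquad z>0.$$

(iii) *Under A2 with $\alpha\le1/4$, $\hat\theta_n-\theta=o_p(t_n^{3/2})$.*

For $f$ satisfying A2 and $0<r<1$, let $\mathcal U(f,r)$ consist of the densities $g$ that satisfy A2 with the same $L$, about any center, and for which

$$\|g^{1/2}-f^{1/2}\|<r,\qquad\limsup_{t\to0}|H_g(t)/H_f(t)-1|<r.$$

**Theorem 2.** *Let $f$ satisfy A2 with $\alpha>1/4$. For every $r\in(0,1)$,*

$$\inf_T\ \sup_{g\in\mathcal U(f,r)}\mathcal R(T,g)=1,$$

*and $\hat\theta$ attains the infimum.*

The competing estimators may depend on $f$ and $r$. Because the supremum is taken after the limit in $n$, the lower bound concerns fixed densities and requires no uniformity or regularity of $T$.

Two lemmas are needed for Theorem 1. Put $U=\nu^2/b^2$ and define the deterministic quantities

$$P_j=\|\Pi_ju'\|^2,\quad N_j=\tfrac12E\|\Pi_je'\|^2,\quad w_j=\frac{P_j}{P_j+N_j+\varrho},\quad V=\sum_jw_jP_j.$$

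Let $W=\sum w_j\Pi_j$. Choose $\delta=(\log n)^{-c}$ with $c>0$ so small that $\tilde\theta=o_p(\delta b)$.

**Lemma 5.** *We have $\max_j|\hat w_j-w_j|=o_*(1)$, and*

$$\operatorname*{ess\,sup}_{|t|\le\delta b}|S'(t)-V|=o_*(U),\qquad\|WG_0'\|^2\le V+o_*(U).$$

*Proof.* By Lemma 3(ii), uniformly for $|t|\le\delta b$ and with errors of norm $o_*(\nu)$,

$$s_t^+\approx u+\tfrac12(e+R_0e),\qquad s_t^-\approx\tfrac12(e-R_0e).\tag{3.2}$$

The operator $D_j=b\Pi_j\,d/dx$ has norm at most one, and

$$\|\tfrac12D_j(e\pm R_0e)\|^2=\tfrac12\|D_je\|^2\pm\tfrac12\langle e,D_j^*D_jR_0e\rangle.$$

Parts (iv) and (v) of Lemma 3 control these forms, and part (iii) controls the cross term with $u$. Thus, uniformly in $j$ and $|t|\le\delta b$,

$$\hat A_j(t)=P_j+N_j+o_*(U),\qquad\hat N_j(t)=N_j+o_*(U).\tag{3.3}$$

The assertion about the weights follows because $\varrho=U\lambda^{-20}$.

As functions of the pair $(\hat s(t+x),\hat s(t-x))$, both $G_t-s_t^+$ and $O_t-s_t^-$ are homogeneous of degree one and smooth away from the origin. Their gradients vanish on the diagonal, and so are bounded by $C|s_t^-|/s_t^+$. Their first derivatives in $x$ or $t$ are therefore bounded by

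$$Cb^{-1}|s_t^-(x)|\{q(t+x)+q(t-x)\},\qquad q=b|\hat s'|/\hat s\le1.$$

Now $\|q\|_4^4\le b^2\|\hat s'\|^2/\kappa^2=o_*(1)$. By (3.2), Hölder's inequality and the bound on $\|e\|_4$, these derivatives have norm $o_*(U^{1/2})$, uniformly for $|t|\le\delta b$.

The function $S$ is absolutely continuous, and $\partial_ts_t^\pm=(s_t^\mp)'$. Hence

$$S'(t)=\langle\hat WG_t',\partial_tO_t\rangle-\langle\partial_tG_t,\hat WO_t'\rangle=\sum_j\hat w_j\{\hat A_j(t)-\hat N_j(t)\}+o_*(U).$$

By (3.3) this is $V+o_*(U)$. Likewise $\|WG_0'\|^2=\sum w_j^2(P_j+N_j)+o_*(U)$, and the sum is at most $V$. ∎

**Lemma 6.** *Set $C(\alpha)=\infty$ for $\alpha\le1/4$. Then $\liminf 4nVt_n^3/L\ge C(\alpha)$.*

*Proof.* For any numbers $v_j$,

$$V\ge\sum_j\{(2v_j-v_j^2)P_j-v_j^2(N_j+\varrho)\}.\tag{3.4}$$

Lemma 3(iii), with $\phi(x)=\exp(i\xi x)$, bounds $N_j$ by $L_n/(16\pi n)$ times the integral of $\xi^2$ over the $j$th block. Also $\lambda^5\varrho=1/(n\tau^3)=o(1/(nt_n^3))$.

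Under A1, take $v_0=1$ and all other $v_j=0$. Then $N_0\le C\lambda/(n\tau^3)\to0$, and Lemma 2 gives $\liminf P_0\ge I(f)/4$.

Under A2, let $\mu$ be the spectral measure of $s$, so that $H^2(t)=\int(2-2\cos t\xi)\,\mu(d\xi)$. The Tauberian theorem for characteristic functions (Pitman (1968); Bingham, Goldie and Teugels (1987), Section 8.1) gives, as $K\to\infty$,

$$\begin{aligned}\mu(|\xi|>K)&\sim\pi^{-1}\Gamma(2\alpha)\sin(\pi\alpha)H^2(1/K)&&(\alpha<1),\\ \mu_2(K):=\int_{|\xi|\le K}\xi^2\,\mu(d\xi)&\sim K^2H^2(1/K)&&(\alpha=1).\end{aligned}$$

Divide the measure $\xi^2\mu(d\xi)$ by $H^2(t_n)/t_n^2=L/(4nt_n^3)$ and pass to the variable $y=t_n\xi$. If $\alpha=1$, the result converges vaguely to a unit mass at zero. If $\alpha<1$, it converges vaguely to $a|y|^{2-\gamma}dy$, where

$$\gamma=1+2\alpha,\qquad a=\Gamma(1+2\alpha)\sin(\pi\alpha)/(2\pi).$$

The limit is the same with the spectral measure of $u'$ in place of $\xi^2\mu(d\xi)$. Indeed, the part of $(u-s)'$ at frequencies below $K/t_n$ has norm at most $C(K/t_n)\|\Delta_{t_n/K}(u-s)\|$, which is $o(H(t_n)/t_n)$ by Lemma 2.

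In (3.4), take $v_j=v(jt_n/\tau)$, where $v$ is even, continuous, compactly supported and has values in $[0,1]$. For $\alpha<1$, the lower limit in the lemma is at least

$$\int y^2\Big\{(2v-v^2)a|y|^{-\gamma}-\frac{v^2}{4\pi}\Big\}dy.$$

Let $v$ increase to $a/(a+|y|^\gamma/4\pi)$. The bound becomes

$$\int\frac{y^2(a|y|^{-\gamma})^2}{a|y|^{-\gamma}+1/(4\pi)}\,dy=\frac{(4\pi a)^{3/\gamma}}{2\pi}\int_0^\infty\frac{x^{2-\gamma}}{1+x^\gamma}\,dx=C(\alpha).\tag{3.5}$$

For $\alpha=1$, take $v(0)=1$ and shrink the support of $v$. ∎

**Proof of Theorem 1.** Take $p=f$ and work first along a sequence satisfying (2.4). We have

$$G_0^2(x)=\kappa^2+\tfrac12\{\hat f(x)+\hat f(-x)\},\qquad O_0(x)=\frac{\hat f(x)-\hat f(-x)}{4G_0(x)}.$$

In particular, $G_0$ depends only on the absolute values $|X_i|$. Let $v\in L_2$ be odd and depend only on these absolute values. Then

$$\langle v,O_0\rangle=\sum_ic_i\operatorname{sgn}X_i,\qquad c_i=\frac1{2n}\{k_b*(v/G_0)\}(|X_i|).$$

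Jensen's inequality and Cauchy–Schwarz give, respectively,

$$\sum_ic_i^2\le\frac1{4n}\int\frac{v^2\hat f}{G_0^2}\le\frac{\|v\|^2}{4n},\qquad\max_ic_i^2\le\frac{\|v\|^2}{n(\log n)^{1/2}}.\tag{3.6}$$

Given the absolute values, the signs are independent and symmetric. Taking $v=\Pi_jG_0'$ shows that $\sum_j\langle\Pi_jG_0',O_0\rangle^2=O_p(\lambda U/n)$. Lemma 6 implies $V\ge cU\lambda^{-15}$, so Lemma 5 yields

$$S(0)=\langle WG_0',O_0\rangle+o_p((V/n)^{1/2}).$$

Thus $S(0)/V=O_p(t_n^{3/2})=o_p(\delta b)$. Also $S'=V(1+o_p(1))$ on $[-\delta b,\delta b]$. With probability tending to one, $S$ therefore has exactly one zero in this interval, and it is the zero nearest to $\tilde\theta$. Consequently

$$(4nV)^{1/2}\theta_n^*=-(4n/V)^{1/2}\langle WG_0',O_0\rangle+o_p(1).\tag{3.7}$$

By (3.6) and Lemma 5, the leading term is a sum of random signs with conditional variance at most $1+o_p(1)$ and largest coefficient $o_p(1)$. Its conditional law is thus within $o_p(1)$, in Lévy distance, of a centered normal law of variance at most one. Together with Lemma 6, this proves (ii) and (iii).

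Under A1 the same argument shows that $(nI(f))^{1/2}\theta_n^*$ is tight and that its limit laws have second moment at most one. Since $\theta_n^*$ is translation equivariant, it is regular along every convergent subsequence. By the convolution theorem, each limit law has $N(0,1)$ as a convolution factor, and hence equals $N(0,1)$. A regular estimator with this limit satisfies (3.1); see van der Vaart (1998), Theorem 8.8 and Lemma 8.14.

Beran's estimator satisfies (3.1) under A1 by his Theorem 3. So either outcome of step (e) gives (3.1) along sequences satisfying (2.4). Along the remaining sequences his estimator is selected with probability tending to one. ∎

We turn to the lower bound. Suppose that A2 holds and $I(f)=\infty$, so that $H(t)/t\to\infty$. Fix $0<\eta<1/4$. Choose an even density $f_0=s_0^2$ such that $\|s_0-s\|\le\eta$, with $s_0$ Lipschitz, positive on $(-L/2,L/2)$ and zero elsewhere, and with $\log f_0$ integrable on that interval. Put

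$$\ell=(1-\eta)L/2,\qquad\omega_k=\pi k/\ell,\qquad\phi_k(x)=\ell^{-1/2}\sin(\omega_k|x|)1_{\{|x|\le\ell\}}.$$

The $\phi_k$ are orthonormal, and their derivatives are orthogonal with norms $\omega_k$. Let $Z=\sum_{k\ge1}z_k\phi_k$, where the $z_k$ are independent $N(0,\sigma_k^2)$ variables and

$$\begin{aligned}\sigma_k^2&=(2\pi a/\ell)\,H^2(1/\omega_k)/\omega_k&&(\alpha<1),\\ \omega_k^2\sigma_k^2&=2^{-j}\{\mu_2(2^{j+1})-\mu_2(2^j)\},\quad2^j\le k<2^{j+1}&&(\alpha=1).\end{aligned}$$

Coordinates of zero variance are omitted. Define

$$f_Z=f_0(1-2\langle s_0,Z\rangle)+2s_0Z.$$

Choose $\rho>0$ so small that $\|Z\|_\infty\le2\rho$ implies $|f_Z-f_0|\le\eta f_0$. On that event $f_Z$ is an even density.

**Lemma 7.** *Almost surely the series for $Z$ converges uniformly. Almost surely on $\{\|Z\|_\infty\le\rho\}$, $f_Z$ satisfies A2 and $\limsup_{t\to0}|H_{f_Z}(t)/H(t)-1|\le\eta$.*

*Proof.* Regular variation gives

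$$\sum_k\sigma_k^2(2-2\cos\omega_kt)\sim H^2(t),\qquad\sum_k\sigma_k^2\min(1,k^2t^2)\le CH^2(t).$$

By Kolmogorov's criterion $Z$ is Hölder continuous of every order below $\alpha$, and uniform convergence follows from the Itô–Nisio theorem.

Let $Z^\circ$ be the odd $2\ell$-periodic function that agrees with $Z$ on $[0,\ell]$. Norms involving it are taken over $[-\ell,\ell]$. Points within $t$ of $0$ or $\pm\ell$ contribute at most $t^{1+2\alpha-o(1)}=o(H^2(t))$ to the squared norms of the increments. Expansion of the square root therefore gives

$$H_{f_Z}(t)=(1+o(1))\|(f_0/f_Z)^{1/2}\Delta_tZ^\circ\|+o(H(t)).\tag{3.8}$$

Let $\alpha<1$, and let $D\subset[-\ell,\ell]$ be an interval. Then $E\|1_D\Delta_tZ^\circ\|^2\sim H^2(t)|D|/(2\ell)$. As a function of $(z_k/\sigma_k)$, the norm has Lipschitz constant at most $\sup_k\sigma_k\min(2,\omega_kt)=O(t^{\alpha+c})$. Gaussian concentration and the Borel–Cantelli lemma give the same asymptotic relation almost surely along $t=1/j$. Hölder continuity of an order above $\alpha/2$ fills the gaps between these values.

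Hence, almost surely, $(\Delta_tZ^\circ)^2dx/H^2(t)$ converges weakly to the uniform distribution on $[-\ell,\ell]$. By (3.8), $H_{f_Z}/H$ has a limit in $[1-\eta,1+\eta]$.

Let $\alpha=1$. The strong law on dyadic blocks gives $\sum_{k\le K}\omega_k^2z_k^2\sim\mu_2(K)$, which is slowly varying. Thus, for each fixed $c>0$, frequencies above $c/t$ contribute $o(H(t))$ to $\|\Delta_tZ^\circ\|$. It follows that $\|\Delta_tZ^\circ\|\sim H(t)$, and that $\|\Delta_{xt}Z^\circ-x\Delta_tZ^\circ\|=o(H(t))$ for every $x>0$. By (3.8), $H_{f_Z}$ is regularly varying with index one and satisfies the stated bound. ∎

Let $\chi(Z)=(1-\|Z\|_\infty/\rho)_+$. Reweight the Gaussian law of $Z$ by $\chi^2/E\chi^2$. This is possible because a centered Gaussian measure on a separable Banach space charges every ball about zero. Let $Q$ be the resulting mixture of the laws of $n$ observations from $f_Z$.

Define $Q^M$ in the same way from $Z_M=\sum_{k\le M}z_k\phi_k$. For fixed $n$, $Q^M\to Q$ in total variation. A subscript $y$ will denote translation of all coordinates by $y$, and $d_H$ the $L_2$ distance between root densities.

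**Lemma 8.** *Let $n'=4n/(1-\eta)$. There is a constant $C_\eta$, free of $n$ and $M$, such that*

$$d_H(Q^M,Q^M_y)\le\frac{|y|\,n^{1/2}}{(1-\eta)^{1/2}}\Bigg[\Big(\sum_{k\le M}\frac{\omega_k^2\sigma_k^4}{\sigma_k^2+1/n'}\Big)^{1/2}+C_\eta\Big(1+\sum_{k\le M}\omega_k^2\sigma_k^4\Big)^{1/2}\Bigg].$$

*Proof.* The root density of $Q^M$ is Lipschitz with compact support. Therefore $d_H\le|y|\mathcal I^{1/2}/2$, where $\mathcal I$ is the Fisher information of its translation family.

The logarithmic derivative of the density in the $i$th coordinate is $(\bar f_i'/\bar f_i)(X_i)$, where $\bar f_i$ is the posterior mean of $f_{Z_M}$ given the other observations. This derivative is odd in $X_i$ and even in each other coordinate. The $n$ terms are therefore orthogonal, and $\mathcal I=nE\,I(\bar f_1)$.

Since $f_Z$ is affine in $Z$, we have $\bar f_1=f_{\bar Z}$, where $\bar Z=\sum\bar z_k\phi_k$, $\bar z_k=E(z_k\mid X')$ and $X'=(X_2,\dots,X_n)$. Thus

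$$I(\bar f_1)^{1/2}\le2(1-\eta)^{-1/2}\Big(\sum_k\omega_k^2\bar z_k^2\Big)^{1/2}+C_\eta.\tag{3.9}$$

We bound $\bar z_k$ by the argument behind the van Trees inequality (Gill and Levit (1995)). Let $Y_k$ be the score of $X'$ with respect to $z_k$. Then $Ez_kY_k=0$ and

$$EY_k^2\le n'\|\phi_k-\langle s_0,\phi_k\rangle s_0\|^2\le n'.$$

Put $B_k=2\chi^{-1}\partial\chi/\partial z_k$. The function $\chi$ is Lipschitz in each coordinate, uniformly in $k$, and the normalizing constants are bounded below. So $EB_k^2\le C_\eta$ under the reweighted law. Integration by parts gives

$$\bar z_k=\sigma_k^2E(Y_k+B_k\mid X'),\qquad Ez_k^2=\sigma_k^2(1+Ez_kB_k).$$

The second identity implies $(Ez_k^2)^{1/2}\le\sigma_k+C_\eta\sigma_k^2$. By the first, for every $x\in[0,1]$, $\bar z_k$ is the conditional expectation of $xz_k+(1-x)\sigma_k^2(Y_k+B_k)$. Take $x=\sigma_k^2/(\sigma_k^2+1/n')$ to obtain

$$(E\bar z_k^2)^{1/2}\le\sigma_k^2(\sigma_k^2+1/n')^{-1/2}+C_\eta\sigma_k^2.$$

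Insert this in (3.9) and use Minkowski's inequality. ∎

**Proof of Theorem 2.** Theorem 1 gives the upper bound. For the lower bound, suppose first that $I(f)=\infty$, and let $M\to\infty$ in Lemma 8. The second series converges because $\alpha>1/4$.

For $\alpha<1$, the first series, after rescaling, is a Riemann sum for (3.5) with $1/(4\pi)$ replaced by $(1-\eta)^2/(4\pi)$. Potter's bounds justify passing to the limit. The series is thus at most $(1-\eta)^{-2}(1+o(1))J_n/(4n)$.

For $\alpha=1$, split it at $k=1/t_n$. Since $k\omega_k^2\sigma_k^2=o(\mu_2(k))$, it is at most

$$(1+o(1))\mu_2(1/t_n)+o\big(nt_n^3\mu_2^2(1/t_n)\big)=(1+o(1))J_n/(4n).$$

As $J_n/n\to\infty$, in both cases

$$\limsup_nd_H(Q,Q_{y/\sqrt{J_n}})\le(1-\eta)^{-3/2}|y|/2.\tag{3.10}$$

If $I(f)<\infty$, (3.10) holds with $Q$ the law of a sample from $f$, and we put $f_Z=f$ below.

Suppose that $\mathcal R(T,g)\le v<\infty$ on $\mathcal U(f,r)$. Draw $\theta$ uniformly from a short fixed interval about zero, and draw the data from $Q_\theta$. For small $\eta$, Lemma 7 places $f_Z(\cdot-\theta)$ in $\mathcal U(f,r)$ almost surely. It also gives $J_n(f_Z)/J_n=1+O(\eta)+o(1)$.

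Let $\Lambda_n$ be the law of $J_n^{1/2}(T_n-\theta)$. Fatou's lemma, applied to the bounded losses in $\mathcal R$, shows that these laws are tight. It also shows that a subsequential limit $\Lambda$ has second moment $m_2\le(1+O(\eta))v$.

Shifting the uniform law of $\theta$ by $yJ_n^{-1/2}$ changes it by $o(1)$ in total variation. Hence, if the data are drawn instead from $Q_{\theta+y/\sqrt{J_n}}$, the limit law of $J_n^{1/2}(T_n-\theta)$ is $\Lambda_y$. By data processing and weak lower semicontinuity, $d_H(\Lambda,\Lambda_y)$ is at most the right side of (3.10). Cauchy–Schwarz gives

$$|y|=\Big|\int x\,d(\Lambda_y-\Lambda)\Big|\le d_H(\Lambda,\Lambda_y)\,(2m_2^{1/2}+|y|).$$

Letting $y\to0$ yields $m_2\ge(1-\eta)^3$. Letting $\eta\to0$ yields $v\ge1$. ∎

## 4. Asymptotic robustness

Under A1, (3.1) shows that $\hat\theta_n$ differs from Beran's estimator by $o_p(n^{-1/2})$. This remains true under contiguous alternatives, so his Theorem 4 holds for $\hat\theta_n$ as well. Under A2 we can cover whole Hellinger balls, which also contain sequences that are not contiguous.

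**Theorem 3.** *Let $f$ satisfy A2 with $\alpha>1/4$. For every fixed $\varepsilon\ge0$,*

$$\lim_{K\to\infty}\limsup_n\ \sup_pE_p\min\{K,\ J_n(f)(\hat\theta_n-\theta)^2\}\le1+4\varepsilon^2,$$

*where the supremum is over all densities $p$ with $\|p^{1/2}-f^{1/2}\|\le\varepsilon n^{-1/2}$.*

*Proof.* Take any sequence satisfying (2.3). Lemmas 1–6 and the inequalities (3.6) apply unchanged. Given the absolute values, the signs are independent with means $d_i=d(|X_i|)$, where

$$d(x)=\frac{p(x)-p(-x)}{p(x)+p(-x)}.$$

Moreover,

$$E\sum_id_i^2=\frac n2\int\frac{(p-R_0p)^2}{p+R_0p}\le n\|p^{1/2}-R_0p^{1/2}\|^2\le4\varepsilon^2.$$

The conditional second moment of $\sum c_i\operatorname{sgn}X_i$ is at most $(\sum c_i^2)(1+\sum d_i^2)$. All the $O_p$ bounds leading to (3.7) therefore persist, and so does (3.7).

Fix $\eta>0$. The event $\|WG_0'\|^2\le(1+\eta)V$ depends only on the absolute values, and its probability tends to one. Restricted to this event, the leading term of (3.7) has second moment at most $(1+\eta)(1+4\varepsilon^2)$. Apply Lemma 6 and let $\eta\to0$. ∎

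## 5. Very rough densities

The constant (1.2) tends to infinity as $\alpha\downarrow1/4$. The last result shows that a different rate takes over below this value.

Let $f$ satisfy A2 with $\alpha<1/4$, and define $\beta_n$ by $n^2\beta_nH^4(\beta_n)=1$. Then $\beta_n=n^{-2/(1+4\alpha)+o(1)}$. Let $\mathcal U'$ consist of the bounded $g\in\mathcal U(f,r)$ for which $\liminf_{t\to0}\|\Delta_tg\|/H(t)>0$.

**Theorem 4.** *In this setting there is an estimator, depending on $(\beta_n)$, whose error is $O_p(\beta_n)$ at every $g\in\mathcal U'$. No estimator has error $o_p(\beta_n)$ at every $g\in\mathcal U'$.*

*Proof.* Write $\beta=\beta_n$. Let $\psi$ be a smooth even density on $[-1,1]$, and let $D(y)$ be the average of $\beta^{-1}\psi((X_i+X_j-y)/\beta)$ over $i\ne j$. Estimate the center by half a maximizer of $D$.

Take the center to be zero. Then $D$ vanishes for $|y|>L+\beta$. Since $g*g(y)=\|g\|^2-\frac12\|\Delta_yg\|^2$,

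$$ED(0)-ED(y)\ge cH^2(y),\qquad C\beta\le|y|\le L+\beta.$$

Apply Hoeffding's decomposition to $D(y)-D(0)$ and to $\beta D'(y)$, and fix $q>2/\alpha$. The linear parts have bounded summands of variance $O(H^2(y))$. By Bernstein's inequality and $nH^2(\beta)\to\infty$, their $L_q$ norms are $O(H(y)H(\beta))$.

For a symmetric degenerate kernel $h$ we use the Rosenthal inequality (Giné, Latała and Zinn (2000))

$$E\Big|\sum_{i\ne j}h(X_i,X_j)\Big|^q\le C_q\Big\{n^q\sup_x\big(Eh^2(x,X_1)\big)^{q/2}+n^2E|h|^q\Big\}.$$

Our kernels satisfy $|h|\le C/\beta$ and $Eh^2(x,X_1)\le C/\beta$, and $n^2\beta\to\infty$. The degenerate parts thus have $L_q$ norms $O(n^{-1}\beta^{-1/2})=O(H^2(\beta))$.

Integrating the derivative shows that the supremum over $[j\beta,(j+1)\beta]$ of the centered process $D(y)-D(0)$ has $L_q$ norm $O(H(j\beta)H(\beta))$. By Markov's inequality and (2.5), a maximizer lies outside $[-K\beta,K\beta]$ with probability at most $C\sum_{j\ge K-1}j^{-q\alpha/2}$. This tends to zero as $K\to\infty$, which proves the first assertion.

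For the second, use the mixtures of Section 3. For small $\eta$, the densities $f_Z$ and their small translates belong to $\mathcal U'$ almost surely, because $s_0$ is bounded below on $[-\ell,\ell]$. Take $M=\lceil K/\beta\rceil$. Since $\sum_{k\le M}\omega_k^2\sigma_k^4=O(MH^4(1/M))$, Lemma 8 gives

$$d_H(Q^M,Q^M_y)\le C_K|y|/\beta.\tag{5.1}$$

Put $Y=Z-Z_M$, so that $\|Y\|_\infty\to0$ almost surely. Replacing the prior weight $\chi^2(Z)$ by $\chi^2(Z_M)1_{\{\|Y\|_\infty\le\rho\}}$ changes $Q$ by $o(1)$ in total variation.

Given $Z_M$, compare the resulting mixture over $Y$ with a sample from $f_{Z_M}$. One plus the chi-squared divergence is at most $(1+o(1))E\exp\{nB(Y,Y')\}$, where $Y,Y'$ are independent Gaussian copies and

$$B(Y,Y')=\int(f_{Z_M+Y}-f_{Z_M})(f_{Z_M+Y'}-f_{Z_M})/f_{Z_M}.$$

This is a bilinear form of norm at most $8$. Integrate first over $Y$ and then over $Y'$. For large $K$, the expectation is at most

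$$\exp\Big\{Cn^2\max_{k>M}\sigma_k^2\sum_{k>M}\sigma_k^2\Big\}\le\exp\{Cn^2H^4(1/M)/M\}\le\exp(C/K).$$

Choose $K$ large and then $c>0$ small. With (5.1), this makes the total variation distance between $Q$ and $Q_{c\beta}$ eventually at most $1/2$.

Finally, average over $\theta$ as in the proof of Theorem 2. An estimator with error $o_p(\beta)$ throughout $\mathcal U'$ would produce point masses at $0$ and $c$ as the two limit laws. Their total variation distance is one, a contradiction. ∎

## References

Beran, R. (1978). An efficient and robust adaptive estimator of location. *Ann. Statist.* **6** 292–313.

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10** 647–671.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation.* Cambridge Univ. Press.

Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

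Dalalyan, A. S. (2007). Stein shrinkage and second-order efficiency for semiparametric estimation of the shift. *Math. Methods Statist.* **16** 42–62.

Dalalyan, A. S., Golubev, G. K. and Tsybakov, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. *Ann. Statist.* **34** 169–201.

Efromovich, S. Yu. and Pinsker, M. S. (1984). A learning algorithm for nonparametric filtering. *Automat. Remote Control* **45** 1434–1440.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II* 13–38. Birkhäuser.

Gupta, S., Lee, J. C. H. and Price, E. (2023). Finite-sample symmetric mean estimation with Fisher information rate. *Proc. 36th Conf. Learning Theory.* arXiv:2306.16573.

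Hannan, E. J. and Thomson, P. J. (1973). Estimating group delay. *Biometrika* **60** 241–253.

Kao, Y.-C., Xu, M. and Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. *Proc. 37th Conf. Learning Theory.*

Klaassen, C. A. J. (1981). *Statistical Performance of Location Estimators.* Mathematical Centre Tracts 133, Amsterdam.

Knapp, C. H. and Carter, G. C. (1976). The generalized correlation method for estimation of time delay. *IEEE Trans. Acoust. Speech Signal Process.* **24** 320–327.

Koike, Y. (2017). On the asymptotic structure of Brownian motions with a small lead-lag effect. *J. Japan Statist. Soc.* **47**.

Lo, S.-H. (1985). Estimation of a symmetric distribution. *Ann. Statist.* **13** 1097–1113.

Mammen, E. and Park, B. U. (1997). Optimal smoothing in adaptive location estimation. *J. Statist. Plann. Inference* **58** 333–348.

Pitman, E. J. G. (1968). On the behaviour of the characteristic function of a probability distribution in the neighbourhood of the origin. *J. Austral. Math. Soc.* **8** 423–443.

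Stein, C. (1956). Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symp. Math. Statist. Prob.* **1** 187–196.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3** 267–284.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.

Wang, Q. and Gao, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
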